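\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\NN}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reli}{\operatorname{ri}}
\newcommand{\supp}{\operatorname{supp}}

\title{A short convergence proof for the Bregman proximal gradient
method under entropic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the
convergence theorem of Brice\~no-Arias and Le~Treust for linear
optimization under an entropic constraint. All of its conclusions are
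obtained with the same hypotheses and constants: existence of solutions,
the $O(1/n)$ estimate with its summable correction term, and convergence
of the iterates. The proof rests on one observation: the logarithm of
the normalizing factor of the recurrence has the same mean under every
admissible distribution. It uses no gradients, optimality conditions, or
partial minimizations, and the only inequality taken for granted is
$\ln\xi\le\xi-1$. The Blahut-Arimoto algorithm for the rate-distortion
function is covered as a special case.
\end{abstract}

\noindent\textbf{Keywords} Blahut-Arimoto algorithm $\cdot$ Bregman
proximal gradient algorithm $\cdot$ entropic constraints $\cdot$
convergence rate

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$
65K05 $\cdot$ 94A34

\section{Introduction}\label{sec:intro}

In this paper, we revisit the convergence analysis of a fixed point
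method for minimizing a linear cost under an entropic constraint. Models
of this kind are found in Information Theory, in \emph{rate-distortion}
\cite{Blahut72,Shannon59} and \emph{coordination} \cite{CuffZhao11}, and
in Economics, in \emph{rational inattention} \cite{MatejkaMcKay15} and
\emph{repeated games} \cite{GHN06}. For the constraint of \cite{GHN06},
Brice\~no-Arias and Le~Treust \cite{BL25} propose one recurrence for the
inactive case and one for the active case. They deduce the convergence
of both from \cite[Theorem~3.1]{BL25}, which they prove by identifying
the recurrence with the Bregman proximal gradient method of
\cite{BBT17,Teboulle18}.

These recurrences extend the rate-distortion algorithm of the
Blahut-Arimoto family \cite{Arimoto72,Blahut72}. The idea of telescoping
the divergence from a solution to the iterates is due to Arimoto
\cite{Arimoto72}, and the rate-distortion case is settled by Csisz\'ar
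\cite{Csiszar74} (see also \cite[Chap.~8]{CK11}). His argument views the
algorithm as an alternating minimization of a function of two variables.
It is put in abstract form in \cite{CT84}, and general rates are derived
from that form in \cite{LAF23}. A concise version, for a variant that
updates the multiplier, appears in \cite[Section~3.1]{Chen23}. Other
frameworks based on a function of two variables are developed in
\cite{Hayashi23,RISB19}, and the one in \cite{RISB19} is related to
mirror descent in \cite{HSF23}. The alternating minimization argument
adapts to the setting of \cite{BL25}, and it is the simplest earlier
route to the theorem that we know.

In this work, we prove \cite[Theorem~3.1]{BL25} without interpreting the
recurrence as the solution to any subproblem. The denominator of the
recurrence depends only on the state of nature, whose law is fixed.
Hence its logarithm has the same mean under the next iterate as under an
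arbitrary competitor, and writing out the two means gives the one-step
inequality. This single equality takes the place of the proximal
calculus in \cite{BL25}, and of the two partial minimization lemmas and
the data processing lemma in the classical route. We then conclude by
telescoping and taking a cluster point, as in
\cite{Arimoto72,Csiszar74}. Remark~\ref{r:compare} details what is
removed and what is inherited.

The rest of the paper proceeds as follows. Sec.~\ref{sec:motivation}
recalls the problem. Sec.~\ref{sec:main} contains the theorem and its
complete proof, which invokes no result from the references.
Secs.~\ref{sec:inactive} and~\ref{sec:active} specialize it to the
inactive and active cases.

\section{Motivation}\label{sec:motivation}

Given a nonempty finite set $I$, we write $\Delta(I)$ for the
probability simplex in $\R^I$ and $\supp u$ for the set of indices at
which $u\in\R^I$ is nonzero. The relative interior $\reli(\cdot)$ of a
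product of simplices consists of its points with strictly positive
coordinates. Throughout, $A$, $B$, and $S$ are nonempty finite sets and
$p\in\reli(\Delta(S))$. For $q\in(\Delta(A\times B))^S$, set
\begin{equation}\label{e:Tg}
Tq=\bigg(\sum_{s\in S}\sum_{a\in A}p_sq^s_{ab}\bigg)_{b\in B}
\in\Delta(B)
\quad\text{and}\quad
g(q)=\sum_{s\in S}p_s\sum_{(a,b)\in\supp q^s}
q^s_{ab}\ln\frac{q^s_{ab}}{(Tq)_b}.
\end{equation}
Every term is finite, because $(Tq)_b\ge p_sq^s_{ab}$.

\begin{problem}\label{prob:main}
Suppose that $|A|\ge2$. Given real costs $(c^s_{ab})$,
\begin{equation}
\underset{q\in(\Delta(A\times B))^S}{\text{minimize}}\quad
\sum_{s\in S}p_s\sum_{a\in A}\sum_{b\in B}c^s_{ab}q^s_{ab}
\quad\text{subject to}\quad g(q)\le0.
\end{equation}
\end{problem}

In the repeated game of \cite{GHN06}, $s$ is a state of nature with law
$p$, $a$ is the action of a player who knows the future states, and $b$
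is the action of a partner who does not. The condition $g(q)\le0$
describes the joint laws $(p_sq^s_{ab})$ that the team can implement in
the long run. The players choose $q$ but have no influence on the law of
$s$, and this is the feature on which our proof relies.

In \cite{BL25}, Problem~\ref{prob:main} is reduced to minimizing the sum
of $g$ and a linear function over a product of simplices. This is the
task studied in the next section.

\section{Preliminaries and main result}\label{sec:main}

For $u$ and $v$ in $\Delta(I)$ such that $\supp u\subset\supp v$, the
Kullback-Leibler divergence is
\begin{equation}
D_I(u,v)=\sum_{i\in\supp u}u_i\ln\frac{u_i}{v_i}.
\end{equation}
We need only one of its properties. It is classical (see, e.g.,
\cite[Lemma~2.4]{Tsybakov09}), and we include the proof.

\begin{proposition}\label{p:KL}
Let $u$ and $v$ in $\Delta(I)$ satisfy $\supp u\subset\supp v$. Then
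\begin{equation}
D_I(u,v)\ge\sum_{i\in I}\big(\sqrt{u_i}-\sqrt{v_i}\big)^2\ge0.
\end{equation}
\end{proposition}

\begin{proof}
For $i\in\supp u$, the inequality $\ln\xi\le\xi-1$ at
$\xi=\sqrt{v_i/u_i}$ gives $u_i\ln(u_i/v_i)\ge2u_i-2\sqrt{u_iv_i}$.
Summing, we get $D_I(u,v)\ge2-2\sum_{i\in I}\sqrt{u_iv_i}
=\sum_{i\in I}(\sqrt{u_i}-\sqrt{v_i})^2$.
\end{proof}

Note also that $g$ is continuous. Indeed, the function
$\phi\colon\xi\mapsto\xi\ln\xi$, with $\phi(0)=0$, is continuous on
$[0,1]$, and
\begin{equation}\label{e:cont}
g(q)=\sum_{a,b,s}p_s\phi(q^s_{ab})-\sum_{b\in B}\phi\big((Tq)_b\big).
\end{equation}

\subsection{Existence of solutions and convergence of the iterates}

We can now state \cite[Theorem~3.1]{BL25}. Distributions on a subset of
$A\times B$ are extended by zero.

\begin{theorem}\label{t:main}
Let $(\Xi_s)_{s\in S}$ be nonempty subsets of $A\times B$, and set
$\Delta_\Xi=\prod_{s\in S}\Delta(\Xi_s)$. Fix $\eta\ge0$ and real
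numbers $d^s_{ab}$, for $s\in S$ and $(a,b)\in\Xi_s$. The problem
\begin{equation}\label{e:P}\tag{$P_\Xi$}
\min_{q\in\Delta_\Xi}F(q):=g(q)
+\eta\sum_{s\in S}\sum_{(a,b)\in\Xi_s}d^s_{ab}q^s_{ab}
\end{equation}
has the following properties.
\begin{enumerate}
\item\label{t:i} It admits a solution.
\item\label{t:ii} Let $q^0\in\reli(\Delta_\Xi)$ and iterate
\begin{equation}\label{e:rec}
(\forall n\in\NN)(\forall s\in S)(\forall(a,b)\in\Xi_s)\quad
q^{n+1,s}_{ab}=\frac{(Tq^n)_b\,e^{-\eta d^s_{ab}/p_s}}
{\sum\limits_{(a',b')\in\Xi_s}(Tq^n)_{b'}\,e^{-\eta d^s_{a'b'}/p_s}}.
\end{equation}
\begin{enumerate}
\item\label{t:a} If $\overline q$ solves \eqref{e:P} and $n\in\NN$, then
\begin{equation}\label{e:rate}
0\le n\big(F(q^n)-F(\overline q)\big)
+\sum_{k=0}^{n-1}D_B(Tq^{k+1},Tq^k)
\le\sum_{s\in S}p_sD_{A\times B}(\overline q^s,q^{0,s}).
\end{equation}
\item\label{t:b} If $\overline q$ solves \eqref{e:P} and $n\ge1$, then
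\[
0\le F(q^n)-F(\overline q)
\le\frac1n\sum_{s\in S}p_sD_{A\times B}(\overline q^s,q^{0,s}).
\]
In addition, $\sum_{k=0}^{\infty}D_B(Tq^{k+1},Tq^k)<+\infty$.
\item\label{t:c} The whole sequence $(q^n)_{n\in\NN}$ converges, and its
limit solves \eqref{e:P}.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Set $X=\{(a,b,s)\mid s\in S,\ (a,b)\in\Xi_s\}$ and
$\ell^s_{ab}=\eta d^s_{ab}/p_s$. For $q\in\Delta_\Xi$, let $\E_q$ denote
the mean under the law $pq=(p_sq^s_{ab})\in\Delta(X)$, taken over its
support. We regard $q$, $Tq$, and $\ell$ as functions on $X$. By
induction, $q^n$ and $Tq^n$ are strictly positive on $X$, so all the
means below are finite. In this notation,
\[
F(q)=\E_q\Big[\ln\frac{q}{Tq}+\ell\Big],\qquad
D(q,q^n):=\sum_{s\in S}p_sD_{A\times B}(q^s,q^{n,s})
=\E_q\Big[\ln\frac{q}{q^n}\Big]=D_X(pq,pq^n).
\]

Fix $n\in\NN$ and $q\in\Delta_\Xi$. By \eqref{e:rec}, the function
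$z=\ln(q^{n+1}/Tq^n)+\ell$ depends only on $s$. Since $s$ has law $p$
under both $pq^{n+1}$ and $pq$, we have $\E_{q^{n+1}}[z]=\E_q[z]$.
Setting $v=q^n\cdot Tq/Tq^n$, these two means are
\begin{align}
\E_{q^{n+1}}[z]
&=\E_{q^{n+1}}\Big[\ln\frac{q^{n+1}}{Tq^{n+1}}+\ell
+\ln\frac{Tq^{n+1}}{Tq^n}\Big]
=F(q^{n+1})+D_B(Tq^{n+1},Tq^n),\label{e:mean1}\\
\E_q[z]
&=\E_q\Big[\ln\frac{q}{Tq}+\ell+\ln\frac{q^{n+1}}{q^n}
-\ln\frac{q}{v}\Big]\nonumber\\
&=F(q)+D(q,q^n)-D(q,q^{n+1})-D_X(pq,pv).\label{e:mean2}
\end{align}
Here $pv\in\Delta(X)$, because it is $pq^n$ rescaled to have
$b$-marginal $Tq$, and $v>0$ wherever $q>0$. Hence $D_X(pq,pv)\ge0$ by
Proposition~\ref{p:KL}, and equating the two means gives
\begin{equation}\label{e:step}
F(q^{n+1})-F(q)+D_B(Tq^{n+1},Tq^n)\le D(q,q^n)-D(q,q^{n+1}).
\end{equation}
As divergences are nonnegative, the choice $q=q^n$ shows that
$(F(q^n))_{n\in\NN}$ is nonincreasing. Adding the first $n$ instances of
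\eqref{e:step} therefore yields
\begin{equation}\label{e:sum}
(\forall n\in\NN)(\forall q\in\Delta_\Xi)\quad
n\big(F(q^n)-F(q)\big)+\sum_{k=0}^{n-1}D_B(Tq^{k+1},Tq^k)\le D(q,q^0).
\end{equation}

\ref{t:i}: Start from any $q^0\in\reli(\Delta_\Xi)$, and let $q^*$ be
the limit of a subsequence $(q^{n_j})_{j\in\NN}$ in the compact set
$\Delta_\Xi$. By \eqref{e:cont} and \eqref{e:sum},
$F(q^*)=\lim_jF(q^{n_j})\le F(q)$ for every $q\in\Delta_\Xi$, so $q^*$
is a solution.

\ref{t:a} and \ref{t:b}: Take $q=\overline q$ in \eqref{e:sum}, and
observe that every term on the left is then nonnegative.

\ref{t:c}: For $q=q^*$, the left-hand side of \eqref{e:step} is
nonnegative, so $D(q^*,q^n)=\E_{q^*}[\ln(q^*/q^n)]$ is nonincreasing in
$n$. It tends to $0$ along $(n_j)_{j\in\NN}$, hence along the whole
sequence. Proposition~\ref{p:KL} gives $pq^n\to pq^*$, that is,
$q^n\to q^*$.
\end{proof}

\begin{remark}\label{r:compare}
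Let us compare this argument with the earlier ones.
\begin{enumerate}
\item Inequality \eqref{e:step} is \cite[equation~(44)]{BL25}, where it
is reached through equations (31)--(43). That derivation uses a Legendre
function $h$, the convexity of $g$ and of $h-g$, the well-posedness of
the proximal step, a multiplier rule identifying this step with
\eqref{e:rec}, and the three points identity. Pinsker's inequality is
proved separately. None of these is used above.

\item Transposed to \eqref{e:P}, the alternating minimization route
\cite{Csiszar74,CT84} introduces $J(q,t)=\E_q[\ln(q/t)+\ell]$ and the
minimizer $Q(t)$ of $J(\cdot,t)$. It establishes one identity for each
partial minimization, together with a data processing inequality:
\begin{gather*}
J(q,t)=J(Q(t),t)+D(q,Q(t)),\qquad J(q,t)=J(q,Tq)+D_B(Tq,t),\\
D_B(Tq,TQ(t))\le D(q,Q(t)).
\end{gather*}
These are then chained along the half-steps (compare
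\cite[Lemmas~3.1--3.3]{Chen23}). The frameworks in
\cite[Section~2.1]{Hayashi23} and \cite[Section~III]{RISB19} likewise
solve two partial minimizations, and require a two-sided divergence
bound to be checked in each application. In our proof there is one
variable, one equality of means, and one discarded term, whose sign
follows from a normalization.

\item The gain over the classical route lies in the derivation, and we
do not claim a new inequality. The equality of \eqref{e:mean1} and
\eqref{e:mean2} can be assembled from the classical identities. The
discarded term is the mean divergence between the conditional laws of
$(a,s)$ given $b$, that is, the gap in the data processing inequality;
such backward laws go back to \cite{Csiszar74}. Averaging
$\ln(q^{n+1}/q^n)$ against a fixed competitor and telescoping is the
device of \cite{Arimoto72}, also used in \cite{RISB19}, and the proof of
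\ref{t:c} is that of \cite{Arimoto72,Csiszar74}, also followed in
\cite{BL25}.
\end{enumerate}
\end{remark}

\begin{remark}\label{r:sharp}
The same computation gives slightly more than \eqref{e:rate}. Write
$\delta_k=D_B(Tq^{k+1},Tq^k)$ and let $\overline q$ solve \eqref{e:P}.
\begin{enumerate}
\item\label{r:sharpi} The term discarded at the first step equals
$D(q,q^0)-D_B(Tq,Tq^0)$. Moreover, \eqref{e:step} gives
$F(q^k)\ge F(q^{k+1})+\delta_k$, whence
$\sum_{k=1}^{n}F(q^k)\ge nF(q^n)+\sum_{k=0}^{n-1}k\delta_k$. Keeping both
contributions in the summation leading to \eqref{e:sum}, we obtain
\begin{equation}\label{e:sharp}
(\forall n\ge1)\quad
n\big(F(q^n)-F(\overline q)\big)+\sum_{k=0}^{n-1}(k+1)\delta_k
\le D_B(T\overline q,Tq^0)\le D(\overline q,q^0).
\end{equation}
The middle term is the constant familiar from rate-distortion theory
(see \cite[Section~3.1]{Chen23}). It is at most $\ln|B|$ when $Tq^0$ is
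uniform.
\item By \eqref{e:step}, the nonnegative and nonincreasing sequence
$(F(q^n)-F(\overline q))_{n\in\NN}$ is summable. It is therefore
$o(1/n)$.
\end{enumerate}
\end{remark}

\section{Attainable minimal cost}\label{sec:inactive}

In this section we recover \cite[Proposition~4.2]{BL25}. In the setting
of Problem~\ref{prob:main}, let $I^s$ be the set of pairs $(a,b)$ at
which $c^s_{ab}$ is smallest, and set
$\Delta_0=\prod_{s\in S}\Delta(I^s)$. This is the set of minimizers of
the cost when the entropic constraint is dropped.

\begin{corollary}\label{c:inactive}
Let $q^0\in\reli(\Delta_0)$ and iterate
\begin{equation}
(\forall n\in\NN)(\forall s\in S)(\forall(a,b)\in I^s)\quad
q^{n+1,s}_{ab}=\frac{(Tq^n)_b}{\sum_{(a',b')\in I^s}(Tq^n)_{b'}}.
\end{equation}
Then $(q^n)_{n\in\NN}$ converges to a minimizer $\overline q$ of $g$
over $\Delta_0$, and $g(q^n)-g(\overline q)=O(1/n)$.
\end{corollary}

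\begin{proof}
Apply Theorem~\ref{t:main} with $\Xi_s=I^s$ and $\eta=0$.
\end{proof}

If $g(\overline q)\le0$, the limit solves Problem~\ref{prob:main}. If
not, no point of $\Delta_0$ is feasible, and one turns to the
Lagrangian.

\section{General case}\label{sec:active}

For $\lambda>0$ and $q\in(\Delta(A\times B))^S$, set
$\mathcal L(q,\lambda)=\sum_{a,b,s}p_sc^s_{ab}q^s_{ab}+\lambda g(q)$.
The next result is \cite[Theorem~5.1]{BL25} with an explicit constant.

\begin{corollary}\label{c:active}
Let $\lambda>0$, let $q^0\in\reli((\Delta(A\times B))^S)$, and iterate
\begin{equation}\label{e:recl}
(\forall n\in\NN)(\forall s\in S)(\forall(a,b)\in A\times B)\quad
q^{n+1,s}_{ab}=\frac{(Tq^n)_b\,e^{-c^s_{ab}/\lambda}}
{\sum_{a',b'}(Tq^n)_{b'}\,e^{-c^s_{a'b'}/\lambda}}.
\end{equation}
Then $(q^n)_{n\in\NN}$ converges to a minimizer $\overline q$ of
$\mathcal L(\cdot,\lambda)$, and
\[
(\forall n\ge1)\quad
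0\le\mathcal L(q^n,\lambda)-\mathcal L(\overline q,\lambda)
\le\frac{\lambda}{n}D_B(T\overline q,Tq^0).
\]
\end{corollary}

\begin{proof}
With $\Xi_s=A\times B$, $\eta=1/\lambda$, and $d^s_{ab}=p_sc^s_{ab}$, we
have $\mathcal L(\cdot,\lambda)=\lambda F$. The claims follow from
Theorem~\ref{t:main} and \eqref{e:sharp}.
\end{proof}

\begin{remark}
If $g(\overline q)=0$, then $\overline q$ solves
Problem~\ref{prob:main}. Indeed, its cost equals
$\mathcal L(\overline q,\lambda)\le\mathcal L(q,\lambda)$, and the latter
is at most the cost of $q$ whenever $q$ is feasible. In \cite{BL25}, such
a value of $\lambda$ is sought by bisection. When the costs do not depend
on $a$, summing \eqref{e:recl} over $a$ gives the rate-distortion
algorithm of \cite{Blahut72}.
\end{remark}

\section{Conclusions}

We proved the convergence theorem of \cite{BL25} in full by computing
the mean of one function of the state under two distributions. Together
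with $\ln\xi\le\xi-1$ and compactness, this equality yields the descent
property, the existence of solutions, the $O(1/n)$ estimate, and the
convergence of the iterates, for both the inactive and the active
constraint.

\end{document}
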